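\documentclass[10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{The price of linear memory in tracking shifting experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a predictor can track shifting experts if it remembers only $m$ discounted sums, or any other $m$ linear statistics, of each expert's losses. The minimax regret grows with the horizon $N$ with exponent $2^m/(2^{m+1}-1)$, that is, $2/3,\,4/7,\,8/15,\ldots$ Our upper and lower bounds agree up to absolute constants, jointly in $N$, $m$, the number $K$ of experts and the number $S$ of shifts. It follows that Discounted HEDGE is optimal among predictors with one statistic, and that $\log_2\ln\frac{N}{S\ln K}\pm O(1)$ statistics are necessary and sufficient to match predictors with unrestricted memory. The upper bound is attained in $O(mK)$ operations per round. The lower bound allows arbitrary time-varying filters and an arbitrary nonlinear prediction rule.
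\end{abstract}

\section{Introduction}\label{sec:intro}
A predictor that combines expert advice in a changing environment has to forget. The simplest way to forget is to discount old losses. Freund and Hsu \cite{FH} proposed discounting as an alternative to the shifting experts framework of \cite{HW}, and Chernov and Zhdanov \cite{CZ} bounded the discounted regret of exponential weights for time-varying discount factors. Raj and Kalyani \cite{RK} used a discounted version of HEDGE \cite{FS} to follow the best Markov order in discrete sequence prediction. Their aim was to handle a best expert that changes over time. Their guarantee, proved under an ordering assumption on the losses, compares discounted losses with those of one fixed expert. This leaves the motivating question open: how well can a shifting expert be tracked by discounting, and how much is gained by keeping several discount factors?

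Much is known when the memory may be nonlinear. Fixed Share \cite{HW} keeps one weight per expert and has regret $O(\sqrt{SN\ln(KN/S)})$ against $S$ shifts among $K$ experts in $N$ rounds. Tracking algorithms also have small discounted regret (see \cite{CGLS}, \cite{YYZ}), which is the converse of our question. Kapralov and Panigrahy \cite{KP} obtain interval guarantees from a cascade of discounted predictors. Each stage discounts the payoffs of other predictors, so the stored quantities are nonlinear in the losses. Lu and Hazan \cite{LH} obtain regret $\tilde O(|I|^{(1+\epsilon)/2})$ on every interval $I$ with $O(\epsilon^{-1}\log\log N)$ restarted learners, combined by weights that are again nonlinear.

The results on linear methods that we know of address other questions. Mattern \cite{Mat} bounds the redundancy of a particular exponential smoother. Baby and Wang \cite{BW} show that forecasters whose \emph{output} is linear in the data are suboptimal for sequences of bounded variation. The paper \cite{RAH} bounds the number of filters needed to predict unstable linear dynamical systems.

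This paper finds the minimax shifting regret $\mathcal R_m$ over all predictors that apply an arbitrary rule to $m$ linear statistics of each expert's losses. With $x=N/(S\ln K)\ge1$, we prove
\begin{align}\label{eq:main}
\mathcal R_m\asymp S\ln K\cdot x^{a_m}\left(1+\frac{\ln x}{2^m\ln K}\right)^{b_m},
\qquad a_m=\frac{2^m}{2^{m+1}-1},\quad b_m=\frac{2^{m-1}-1}{2^{m+1}-1},
\end{align}
where the implied constants do not depend on $N$, $S$, $K$ or $m$. For fixed $S$ and $K$, the first three rates are
\[
N^{2/3},\qquad N^{4/7}(\ln N)^{1/7},\qquad N^{8/15}(\ln N)^{1/5}.
\]
Thus no fixed bank of discounted sums, sliding windows or linear recurrences attains the rate $\sqrt N$, however its outputs are processed, while a bank of doubly logarithmic size does.

The exponents $a_m$ also occur in batched bandits \cite{PRCS}, where the scarce resource is the number of policy updates. Our algorithm borrows the idea of protecting a default expert at almost no cost (see \cite{EKMW}, \cite{KP}, \cite{SNL}). The new ingredients are a way to nest this protection without storing the loss of any intermediate predictor, and a dimension argument showing that $m$ linear statistics must miss one of $m+1$ time scales.

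Section \ref{sec:problem} defines the problem. Section \ref{sec:model} constructs the statistics and the time scales, and Section \ref{sec:alg} gives the algorithm. Sections \ref{sec:upper} and \ref{sec:lower} prove the two halves of (\ref{eq:main}). The appendix shows that, for two experts, constant discount factors attain every exponent $a_m$.

\section{Problem Formulation}\label{sec:problem}
There are $K\ge2$ experts. In round $n=1,\ldots,N$ the predictor chooses a distribution $p_n$ on the experts, then observes $l_n\in[0,1]^K$ and loses $p_n\cdot l_n$. In sequence prediction, $l_n(k)$ may be the probability that expert $k$ mispredicts the $n$th symbol. The \emph{regret on an interval} $I$ is
$\sum_{n\in I}p_n\cdot l_n-\min_k\sum_{n\in I}l_n(k)$.
The \emph{regret against $S$ shifts} is
\[
\sum_{n=1}^Np_n\cdot l_n-\min_{k_1,\ldots,k_N}\sum_{n=1}^Nl_n(k_n),
\]
where the minimum is over sequences with $k_n\ne k_{n+1}$ for at most $S$ values of $n$.

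A predictor has \emph{linear memory $m$} if
\begin{align}\label{eq:class}
p_n=F_n\big(A_{n,1}l_{<n}(1),\ldots,A_{n,K}l_{<n}(K)\big),
\qquad l_{<n}(k)=(l_1(k),\ldots,l_{n-1}(k))^{\top},
\end{align}
for some matrices $A_{n,k}\in\mathbb R^{m\times(n-1)}$ and some Borel maps $F_n$ from $\mathbb R^{mK}$ to the simplex. These are fixed in advance and may depend on $N$, $S$ and $K$. No relation between the matrices of different rounds is required. Let $\mathcal R_m$ be the infimum, over such predictors, of the worst-case regret against $S$ shifts.

The Discounted HEDGE weights of \cite{RK} have linear memory $1$. They are
\begin{align}\label{eq:dh}
p_n(k)\propto e^{-\eta\gamma L^\gamma_{n-1}(k)},\qquad L^\gamma_n=\sum_{s\le n}\gamma^{n-s}l_s .
\end{align}

It matters that losses range over $[0,1]$. If they were restricted to $\{0,1\}$, the digits of $L_n^{1/2}$ would record the whole past, and (\ref{eq:class}) would be no restriction.

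Throughout, $m\ge1$, $1\le S\le N$, $\kappa=\ln K$ and $x=N/(S\kappa)\ge1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute. Inequalities between vectors hold coordinatewise, and a scalar added to a vector is added to each coordinate.

\section{Model Construction}\label{sec:model}
Take positive integers $H_1,\ldots,H_m$, each dividing the next. A \emph{block of level $j$} is a set $\{iH_j+1,\ldots,(i+1)H_j\}$ with $i\ge0$ an integer. At the start of round $n$ put
\begin{align}\label{eq:stats}
t_j=(n-1)\bmod H_j,\qquad L_j=\sum_{s=n-t_j}^{n-1}l_s,\qquad Y_j=L_j-L_{j-1},
\end{align}
with $L_0=0$. Our predictor stores only $L_1,\ldots,L_m$. Each is a discounted sum whose discount factor is $0$ at block boundaries and $1$ elsewhere.

\textbf{Example:} If $H_1=2$ and $H_2=8$, then in round $14$ the memory holds $L_1=l_{13}$ and $L_2=l_9+\cdots+l_{13}$. The difference $Y_2=l_9+\cdots+l_{12}$ is constant during the current block of level $1$.

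Both bounds use the same sequence of scales. Let $z\ge1$ be the unique solution of
\[
z^{2^{m+1}-1}\Lambda^{3/2}=x,\qquad\text{where }\Lambda=\ln(Kz)/\kappa .
\]
Define
\[
\rho=\kappa\Lambda z^{2^m},\qquad
q_j=z^{2^{m-j}-2^m}\quad(0\le j<m),\qquad q_m=z^{1-2^m}\Lambda^{-1/2}.
\]
Put $\Lambda_j=\Lambda$ for $j<m$, and $\Lambda_m=1$.

\begin{lemma}\label{lem:scales}
We have $q_0=1$ and $q_m=S\rho/N$. For $1\le j\le m$,
\begin{align}\label{eq:scales}
q_{j-1}\ge zq_j,\qquad \kappa\Lambda_j\,q_{j-1}/q_j^2=\rho .
\end{align}
Moreover,
\begin{align}\label{eq:rho}
\rho=\kappa x^{a_m}\Lambda^{b_m}=\kappa\sqrt{xz}\,\Lambda^{1/4},
\qquad 2^m\ln z\le\ln x\le3\cdot2^m\ln z .
\end{align}
In particular, the right side of (\ref{eq:main}) is of order $S\rho$.
\end{lemma}
\begin{proof}
All claims before the bounds on $\ln x$ follow by substitution. For those bounds, use
$\ln x=(2^{m+1}-1)\ln z+\frac32\ln\Lambda$ and $0\le\ln\Lambda\le\ln z/\ln2$.
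They give $\Lambda\asymp1+2^{-m}\ln x/\kappa$.
\end{proof}

\section{Adaptive Prediction}\label{sec:alg}
The slowest level proposes an expert. Each faster level keeps the proposal it receives, unless recent losses strongly favour another expert. Given learning rates $\eta_j>0$ and override probabilities $\delta_j\in(0,1/2]$, define $\Phi_{j,t}:\mathbb R^K\to\mathbb R^K$ by
\begin{align}\label{eq:Phi}
\Phi_{j,t}(Z)(k)=-\frac1{\eta_j}\ln\left((1-\delta_j)e^{-\eta_jZ(k)}
+\sum_{i=1}^K\frac{\delta_j}{K}e^{-4\eta_j^2t-\eta_jZ(i)}\right).
\end{align}

\begin{algorithm}[!h]
\caption{Nested HEDGE}\label{alg:nested}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $H_j,\eta_j,\delta_j$ for $j=1,\ldots,m$
\For{$n=1,2,\ldots$}
\State Form $t_j$ and $Y_j$ by (\ref{eq:stats}), and set $G_0\gets0$
\For{$j=1,\ldots,m$}
\State $Z_j\gets Y_j+G_{j-1}$ and $G_j\gets\Phi_{j,t_j}(Z_j)$
\State $P_j(k,i)\gets\big((1-\delta_j)\mathbf 1\{i=k\}+\frac{\delta_j}{K}e^{-4\eta_j^2t_j}\big)e^{\eta_j(G_j(k)-Z_j(i))}$
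\EndFor
\State Play $p_n\gets$ the first row of $P_mP_{m-1}\cdots P_1$
\State Observe $l_n$ and update $L_1,\ldots,L_m$
\EndFor
\end{algorithmic}
\end{algorithm}

Each $P_j$ is a stochastic matrix. It is a diagonal matrix plus a matrix of rank one, so in that representation a round costs $O(mK)$ operations. Everything is recomputed from $n$ and $L_1,\ldots,L_m$. Hence Algorithm \ref{alg:nested} has linear memory $m$.

The map $\Phi_{j,t}$ is nondecreasing in $Z$ and commutes with adding a scalar, and $\Phi_{j,0}(0)=0$. For $s\ge0$, (\ref{eq:Phi}) also gives
\begin{align}
\Phi_{j,t}(Z)&\le\Phi_{j,t+s}(Z)\le\Phi_{j,t}(Z)+4\eta_js,\label{eq:P1}\\
\Phi_{j,t}(Z)&\le Z+2\delta_j/\eta_j,\label{eq:P2}\\
\Phi_{j,t}(Z)&\le\min_iZ(i)+\ln(K/\delta_j)/\eta_j+4\eta_jt.\label{eq:P3}
\end{align}
The last two bounds are obtained by keeping one term inside the logarithm.

\section{Regret Upper Bound}\label{sec:upper}
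The next two lemmas assume
\begin{align}\label{eq:params}
\eta_1\le\frac18,\qquad\eta_{j+1}\le\frac{\eta_j}2,\qquad
\delta_j=\frac{\eta_m^2}{2\eta_j^2},\qquad H_j\ge\frac{\ln(K/\delta_j)}{\eta_j^2}.
\end{align}
In round $n$, let $G_0^+=l_n$ and $G_j^+=\Phi_{j,t_j+1}(Y_j+G_{j-1}^+)$. These are the values after $l_n$ is added and before any block is reset. Put $\Psi_n=G_m(1)$ and $\Psi_n^+=G_m^+(1)$.

\begin{lemma}\label{lem:round}
In every round, $p_n\cdot l_n\le\Psi_n^+-\Psi_n$.
\end{lemma}
\begin{proof}
Let $D_j=G_j^+-G_j$. By (\ref{eq:P1}) and induction, $0\le D_j\le1+4\sum_{i\le j}\eta_i\le2$.

Fix $j$ and $k$. In the expression (\ref{eq:Phi}) for $G_j(k)$, let $w_i$ be the $i$th term of the sum divided by the whole argument of the logarithm. Let $u_i=\eta_j(D_{j-1}(k)-D_{j-1}(i))$, so that $|u_i|\le2\eta_j\le1/2$. The inequality $e^{u-u^2}\le1+u$ for $u\ge-1/2$ (see \cite{CMS}) gives
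\[
e^{-\eta_j(D_j(k)-D_{j-1}(k))}
=1+\sum_iw_i\big(e^{u_i-4\eta_j^2}-1\big)
\le1+\sum_iw_iu_i\le e^{\sum_iw_iu_i}.
\]
Hence
\[
D_j(k)\ge\Big(1-\sum_iw_i\Big)D_{j-1}(k)+\sum_iw_iD_{j-1}(i)=(P_jD_{j-1})(k).
\]
Iterating gives $D_m\ge P_m\cdots P_1l_n$. The claim is the first coordinate.
\end{proof}

\begin{lemma}\label{lem:interval}
The regret on a block of level $j$ is at most $10\eta_jH_j$. The regret on any interval $I$ is at most
\begin{align}\label{eq:interval}
10\eta_m|I|+2H_1+20\sum_{j=2}^m\eta_{j-1}H_j .
\end{align}
\end{lemma}
\begin{proof}
Write $d_i=2\delta_i/\eta_i$. Repeated use of (\ref{eq:P2}) gives
\begin{align}\label{eq:stay}
G_i^+\le L_i+l_n+d_1+\cdots+d_i .
\end{align}
Suppose that round $n$ completes blocks of exactly the levels $1,\ldots,i$, where $0\le i<m$. In the next round $G_i=0$, and $Y_{i+1}$ has increased by $L_i+l_n$. The vectors $Y_{i+2},\ldots,Y_m$ are unchanged, and $t_{i+1},\ldots,t_m$ have increased by one. So (\ref{eq:stay}) and monotonicity give
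\begin{align}\label{eq:reset}
\Psi_{n+1}\ge\Psi_n^+-(d_1+\cdots+d_i).
\end{align}

Let $B=\{n_0,\ldots,n_1\}$ be a block of level $j$. By Lemma \ref{lem:round} and (\ref{eq:reset}),
\[
\sum_{n\in B}p_n\cdot l_n\le\Psi_{n_1}^+-\Psi_{n_0}+\sum_{i<j}d_i\left(\frac{H_j}{H_i}-1\right).
\]
The vectors $Y_{j+1},\ldots,Y_m$ are constant on $B$, and $G_j=0$ in round $n_0$. With $G_j^+$ evaluated in round $n_1$, (\ref{eq:P1}) therefore gives
\[
\Psi_{n_1}^+-\Psi_{n_0}\le\max_kG_j^+(k)+4H_j\sum_{i>j}\eta_i .
\]
By (\ref{eq:P3}), and (\ref{eq:stay}) at level $j-1$,
\[
\max_kG_j^+(k)\le\min_k\sum_{n\in B}l_n(k)+\sum_{i<j}d_i+\frac{\ln(K/\delta_j)}{\eta_j}+4\eta_jH_j .
\]
Combining these bounds with (\ref{eq:params}), the regret on $B$ is at most $H_j(9\eta_j+\sum_{i<j}d_i/H_i)$. Since $H_i\ge\eta_i^{-2}$, we have
$\sum_{i<j}d_i/H_i\le\sum_{i<j}\eta_m^2/\eta_i\le\eta_j$. This proves the first claim.

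Regard single rounds as blocks of level $0$, with regret at most $1$. Partition $I$ by assigning each round to the block of highest level that contains it and lies in $I$. For $j<m$, the pieces of level $j$ lie in blocks of level $j+1$ that meet $I$ without being contained in it. There are at most two such blocks, so these pieces have total length at most $2H_{j+1}$. Adding the regrets of all pieces gives (\ref{eq:interval}).
\end{proof}

\begin{theorem}\label{thm:upper}
$\mathcal R_m\le CS\rho$.
\end{theorem}
\begin{proof}
Let $\eta_j=4^{m-j}q_j$ for $0\le j\le m$. If $\eta_m>1/8$, then $N<8S\rho$ and there is nothing to prove. Otherwise let $j_0$ be the largest index with $\eta_{j_0}>1/8$. It exists because $\eta_0\ge1$.

Run Algorithm \ref{alg:nested} with the levels $j_0+1,\ldots,m$ only. Take $\delta_j$ from (\ref{eq:params}), and let $H_j$ be the least power of two allowed there. The function $\ln(2Ku)/u$ decreases for $u\ge1$, so the $H_j$ are nondecreasing and each divides the next.

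For $j<m$ we have $\eta_j/\eta_m=4^{m-j}z^{2^{m-j}-1}\sqrt\Lambda$, while $\delta_m=1/2$. Hence $\ln(K/\delta_j)\le C2^{m-j}\kappa\Lambda_j$ for all $j$. By (\ref{eq:scales}),
\[
\eta_{j-1}H_j\le C2^{m-j}\kappa\Lambda_j\,\frac{4^{m-j+1}q_{j-1}}{16^{m-j}q_j^2}\le C2^{j-m}\rho .
\]
Also $H_{j_0+1}\le8\eta_{j_0}H_{j_0+1}$. So Lemma \ref{lem:interval} bounds the regret on every interval $I$ by $10q_m|I|+C\rho$. Sum this over the at most $S+1$ intervals on which the comparison sequence is constant, and use $q_mN=S\rho$.
\end{proof}

The statistics (\ref{eq:stats}) use discount factors that vary with time. In the following two cases constant factors suffice.

\begin{theorem}\label{thm:dh}
With $\eta=x^{-1/3}$ and $(1-\gamma)^{-1}=2\kappa x^{2/3}$, Discounted HEDGE (\ref{eq:dh}) has regret at most $9S\kappa x^{2/3}$ against $S$ shifts.
\end{theorem}
\begin{proof}
We use the potential argument of \cite{CZ}. The function $\phi(L)=-\eta^{-1}\ln(K^{-1}\sum_ke^{-\eta L(k)})$ is concave and vanishes at $0$. With Hoeffding's lemma this gives
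\[
p_n\cdot l_n\le\phi(L_n^\gamma)-\phi(\gamma L_{n-1}^\gamma)+\eta/8
\le\phi(L_n^\gamma)-\gamma\phi(L_{n-1}^\gamma)+\eta/8 .
\]
Let $H=(1-\gamma)^{-1}$ and $r_n=\phi(L_n^\gamma)-L_n^\gamma(k)$. Then $|r_n|\le H$ and $r_n\le\kappa/\eta$, and
$p_n\cdot l_n-l_n(k)\le r_n-r_{n-1}+r_{n-1}/H+\eta/8$.
So the regret on $I$ is at most $2H+|I|(\kappa/(\eta H)+\eta/8)$. Sum over at most $2S$ intervals.
\end{proof}

\begin{theorem}\label{thm:const}
Let $K=2$. There are constants $\gamma_1,\ldots,\gamma_m\in(0,1)$ and a map $F$, not depending on $n$, such that $p_n=F(L_{n-1}^{\gamma_1},\ldots,L_{n-1}^{\gamma_m})$ has regret at most
$C\,(m+\ln(N/S))^2\,S\,(N/S)^{a_m}$ against $S$ shifts.
\end{theorem}
The proof is in the appendix.

\section{Regret Lower Bound}\label{sec:lower}
We will hide an improvement of one expert at a time scale that the memory cannot isolate. Slower scales are masked by random offsets, and faster scales by noise. The noise has to be bounded, so we first need a substitute for the Gaussian shift formula.

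Let $\psi$ be the density proportional to $(1-u^2)^5$ on $[-1,1]$. For $0\le h\le1/4$, let $\psi_h$ be $\psi$ conditioned on $|u|\le1-2h$. Both have mean zero.

\begin{lemma}\label{lem:noise}
If $|s|\le h$, then $\KL(\psi_h(\cdot-s)\,\|\,\psi)\le C(h^6+s^2)$.
\end{lemma}
\begin{proof}
Let $V=-\ln\psi$ and $U\sim\psi_h$, and let $Z_h$ be the probability of the conditioning event. The divergence equals $-\ln Z_h+\E[V(U+s)-V(U)]$. The first term is $O(h^6)$, because $Z_h\ge\max\{1/2,1-Ch^6\}$.

By symmetry, $\E V'(U)=0$. Since $V''(u)=5(1-u)^{-2}+5(1+u)^{-2}$ and $|U|\le1-2h$, we have $V''\le4V''(U)$ between $U$ and $U+s$. As $V''\psi$ is bounded, Taylor's formula shows that the second term is $O(s^2)$.
\end{proof}

\begin{lemma}\label{lem:blind}
There is an absolute constant $c_0>0$ with the following property. Let $\tau_0,\ldots,\tau_m$ be positive integers, each dividing the next. Let $R>0$ and $\epsilon_j=2^{m-j+7}R/\tau_j$. Suppose that $\epsilon_0\le c_0$ and that, for $1\le j\le m$,
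\begin{align}\label{eq:hyp}
\tau_j\ge1600\,\tau_{j-1},\qquad\epsilon_j^2\tau_{j-1}\le c_0\ln(K\tau_m/\tau_j).
\end{align}
Then every predictor with linear memory $m$ has regret greater than $R$ against one shift on some sequence of length $\tau_m$.
\end{lemma}
\begin{proof}
Suppose that the regret is at most $R$ on every sequence. Take $c_0\le1/128$. The hypotheses imply
\begin{align}\label{eq:eps}
\epsilon_j\le c_0\,20^{-2j},\qquad
\epsilon_j\tau_j=\tfrac12\epsilon_{j-1}\tau_{j-1}\le\tau_{j-1}\quad(j\ge1).
\end{align}
In this proof, blocks of level $i$ have length $\tau_i$, and $B_i(n)$ is the one containing $n$.

\emph{Step 1: a scale that the memory misses.}
Fix a round $n$ and an expert $k\ge2$. For $0\le i\le m$, let $v_i\in\{0,1\}^{n-1}$ be the indicator of the rounds of $B_i(n)$ that precede $n$. The $m+1$ vectors $A_{n,k}v_i$ lie in $\mathbb R^m$, so they satisfy a nontrivial linear relation, with coefficients $\nu_i$ say. Choose $j$ maximizing $20^j|\nu_j|$ and rescale. Then
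\begin{align}\label{eq:null}
A_{n,k}\sum_{i=0}^m\nu_iv_i=0,\qquad\nu_j=1,\qquad|\nu_i|\le20^{j-i}\quad\text{for all }i .
\end{align}
Call $(n,k)$ \emph{blind at level $j$}. Since $\sum_{j=0}^m2^{j-m-1}<1$, there is a level $j$ at which at least $\omega(K-1)\tau_m$ pairs are blind, where $\omega=2^{j-m-1}$. Fix this $j$, and write $\epsilon=\epsilon_j=64R/(\omega\tau_j)$.

\emph{Step 2: an environment without a shift.}
Under $\mathbb P$, let $l_n(1)=1/2$ and
\[
l_n(k)=\frac12+2\epsilon+\sum_{i>j}\zeta_{k,B_i(n)}+\frac{\xi_{n,k}}4\qquad(k\ge2).
\]
Here all variables are independent and $\xi_{n,k}\sim\psi$. For a block $B$ of level $i$, the offset $\zeta_{k,B}$ is uniform on $[-2^{j-i}\epsilon,2^{j-i}\epsilon]$. All losses lie in $[0,1]$.

Given the offsets and the past, the mean of $l_n(k)-l_n(1)$ lies in $[\epsilon,3\epsilon]$. Comparison with expert $1$ therefore gives
\[
\epsilon\sum_n\sum_{k\ge2}\E_{\mathbb P}\,p_n(k)\le R .
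\]
Call $(n,k)$ \emph{good} if it is blind at level $j$ and
\begin{align}\label{eq:good}
\E_{\mathbb P}\,p_n(k)\le\frac{2R}{\epsilon\omega(K-1)\tau_m}.
\end{align}
The right side equals $\tau_j/(32(K-1)\tau_m)$, which is at most $\tau_j/(16K\tau_m)$. By Markov's inequality, at least $\omega(K-1)\tau_m/2$ pairs are good. Hence there are an expert $k$ and a block $B$ of level $j$ such that $(n,k)$ is good for at least $\omega\tau_j/2$ rounds $n\in B$. Fix $k$ and $B$.

\emph{Step 3: a hidden shift.}
Put $h=32\cdot20^j\epsilon$ if $j\ge1$, and $h=0$ if $j=0$. By (\ref{eq:eps}), $h\le32\sqrt{c_0\epsilon}\le1/4$. Obtain $\mathbb Q$ from $\mathbb P$ as follows. On $B$, lower the loss of expert $k$ by $4\epsilon$ and draw its noise from $\psi_h$. After $B$, set all losses to zero. The losses remain in $[0,1]$. We claim that
\begin{align}\label{eq:half}
\E_{\mathbb Q}\,p_n(k)\le1/2\qquad\text{whenever $n\in B$ and $(n,k)$ is good.}
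\end{align}

Fix such an $n$. Under $\mathbb P$ we can write $p_n(k)=\varphi(\zeta,\xi)$, where $\xi$ collects the noise before round $n$, and $\varphi$ is defined for all real arguments and takes values in $[0,1]$.

Under $\mathbb Q$, add $4\epsilon\sum_i\nu_iv_i$ to $l_{<n}(k)$. By (\ref{eq:null}), this does not change $p_n$. The term $i=j$ cancels the lowering by $4\epsilon$. The terms $i>j$ can be absorbed in the offsets, and the terms $i<j$ in the noise. So under $\mathbb Q$ we have $p_n(k)=\varphi(\zeta',\xi')$, where $\zeta'$ is obtained by adding $4\epsilon\nu_i$ to $\zeta_{k,B_i(n)}$ for each $i>j$, and $\xi'$ by adding
\[
s=16\epsilon\sum_{i<j}\nu_iv_i
\]
to the noise of expert $k$. The vectors $\zeta'$ and $\xi'$ are independent.

The total variation distance between the laws of $\zeta'$ and $\zeta$ is at most
\[
\sum_{i>j}\frac{4\epsilon\,20^{j-i}}{2\epsilon\,2^{j-i}}\le\frac29 .
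\]
Let $\Delta$ be the divergence of the law of $\xi'$ under $\mathbb Q$ from the law of $\xi$ under $\mathbb P$. If $j=0$, then $\Delta=0$. If $j\ge1$, then $s$ is supported in $B$, and (\ref{eq:null}) and (\ref{eq:hyp}) give
\[
\|s\|_\infty\le h,\qquad
\|s\|_2\le16\epsilon\sum_{i<j}20^{j-i}\sqrt{\tau_i}\le640\,\epsilon\sqrt{\tau_{j-1}} .
\]
By Lemma \ref{lem:noise}, the bound $h\le32\sqrt\epsilon$, and (\ref{eq:eps}),
\[
\Delta\le C(\tau_jh^6+\|s\|_2^2)\le C(\tau_j\epsilon^3+\epsilon^2\tau_{j-1})\le C\epsilon^2\tau_{j-1}.
\]
The last constant does not depend on $c_0$. For $c_0$ small enough, (\ref{eq:hyp}) thus gives $\Delta\le\frac14\ln(K\tau_m/\tau_j)$.

Let $\pi'=\E_{\mathbb Q}\varphi(\zeta,\xi')$. Apply the data processing inequality to a coin with bias $\varphi$. Together with (\ref{eq:good}), it yields
\[
\pi'\ln(16K\tau_m/\tau_j)\le\Delta+\ln2 .
\]
Hence $\pi'\le1/4$. Replacing $\zeta$ by $\zeta'$ adds at most $2/9$, which proves (\ref{eq:half}).

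\emph{Step 4: the regret.}
Under $\mathbb Q$, compare with the sequence that follows expert $1$ before $B$ and expert $k$ from then on. Given the offsets and the past, this sequence has the least mean loss in every round. On $B$ it beats every other expert by at least $\epsilon$. By (\ref{eq:half}), the expected regret is at least
$(\omega\tau_j/2)(\epsilon/2)=16R$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
$\mathcal R_m\ge cS\rho$. Together with Theorem \ref{thm:upper} and Lemma \ref{lem:scales}, this proves (\ref{eq:main}).
\end{theorem}
\begin{proof}
Let $M=\lfloor N/S\rfloor$, so that $M\ge N/(2S)$. It suffices to force regret $c\rho$ against one shift within $M$ rounds. Indeed, once the losses of earlier rounds are fixed, their contribution to (\ref{eq:class}) can be absorbed in $F_n$, and the predictor again has linear memory $m$. We can therefore repeat the construction in $\lceil S/2\rceil$ consecutive epochs, with zero losses in unused rounds. The concatenated comparison sequence has at most $2\lceil S/2\rceil-1\le S$ shifts.

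Suppose first that $z\ge12800$, so that $\rho\ge1$. Let $\tau_j$ be the largest power of two not exceeding $4^{m-j}\rho/q_j$, and let $R=c_1\rho$. Lemma \ref{lem:scales} gives $\tau_m\le M$ and $\tau_j/\tau_{j-1}\ge z/8\ge1600$. It also gives
\[
\epsilon_j\le2^8c_12^{j-m}q_j,\qquad
\epsilon_j^2\tau_{j-1}\le2^{18}c_1^2\,\rho\,q_j^2/q_{j-1}=2^{18}c_1^2\kappa\Lambda_j .
\]
For $j=m$ we have $\ln(K\tau_m/\tau_j)=\kappa\Lambda_m$. For $j<m$ we have $\ln(K\tau_m/\tau_j)\ge\ln(Kz/8)\ge\kappa\Lambda_j/2$. So Lemma \ref{lem:blind} applies when $c_1$ is a small enough absolute constant.

If $z<12800$, then $\rho\le C\sqrt{\kappa M}$ by (\ref{eq:rho}), and the classical coin-tossing argument suffices (see \cite{CL}). Let $d=\min\{\lfloor\log_2K\rfloor,M\}$, so that $d\ge\kappa/2$. Toss fair coins in $d$ periods of length $\lfloor M/d\rfloor$. For each string in $\{0,1\}^d$, let one expert predict its $i$th bit throughout period $i$, under zero-one loss. Give the remaining experts loss $1$. Any predictor has expected loss at least $1/2$ per round. In each period, the better bit gains at least $c\sqrt{\lfloor M/d\rfloor}$ over this in expectation. The expected regret is therefore at least $c\sqrt{dM}\ge c\sqrt{\kappa M}$.
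\end{proof}

\begin{corollary}
$\mathcal R_1\asymp(S\ln K)^{1/3}N^{2/3}$. By Theorem \ref{thm:dh}, Discounted HEDGE is optimal up to a constant factor among all predictors with linear memory $1$.
\end{corollary}

\begin{corollary}
Let $x\ge e$. If $m\ge\log_2\ln x$, then $\mathcal R_m\asymp\sqrt{SN\ln K}$, which is also the optimal order for unrestricted predictors. Conversely, if $\mathcal R_m\le A\sqrt{SN\ln K}$ with $A\ge2$, then $m\ge\log_2\ln x-\log_2\ln A-C$.
\end{corollary}
\begin{proof}
By (\ref{eq:rho}), $\mathcal R_m\asymp z^{1/2}\Lambda^{1/4}\sqrt{SN\kappa}$ and $\ln z\asymp2^{-m}\ln x$. The coin-tossing bound above holds for every predictor.
\end{proof}

\begin{corollary}
Suppose that $p_n$ is a Borel function of $D\ge1$ linear functionals of the whole table of past losses, where the function and the functionals may depend on $n$. This includes every linear state-space model with $D$ real states and an arbitrary output map. Then the worst-case regret against $S$ shifts is at least $cS(N/S)^{a_D}$.
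\end{corollary}
\begin{proof}
Make experts $3,\ldots,K$ copies of expert $1$. This reduces the claim to $K=2$. In Lemma \ref{lem:blind}, the losses of expert $1$ are deterministic and agree under $\mathbb P$ and $\mathbb Q$ up to the end of $B$. In those rounds the memory is thus the same affine function, with values in $\mathbb R^D$, of the losses of expert $2$. The proofs of Lemma \ref{lem:blind} and Theorem \ref{thm:lower} then apply with $m=D$.
\end{proof}

\section{Concluding Remarks}
Formula (\ref{eq:main}) gives, up to absolute constants, the cost of tracking shifting experts by linear forgetting. One discounted sum per expert gives the rate $N^{2/3}$, and no other filter or prediction rule improves on it. Each further statistic roughly halves the gap between the exponent and $1/2$. Fixed Share comes within a logarithmic factor of $\sqrt N$ with one nonlinear weight per expert, so the obstacle is the linearity of the memory.

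Our algorithms are tuned using $N/S$. For $K\ge3$ and $m\ge2$, the upper bound also uses scheduled resets. We have not determined whether constant discount factors attain the same rate in that case.

\section*{A. Proof of Theorem \ref{thm:const}}
\begin{proof}
\emph{Parameters.} Let $R=(N/S)^{a_m}$, and for $0\le j\le m$ put
\[
\eta_j=4^{m-j}R^{2^{-j}-1},\quad\delta=\frac{\eta_m}{\eta_0},\quad
\lambda=\ln\Big(1+\frac1\delta\Big),\quad
\theta_j=\frac{2\lambda}{\eta_j},\quad\alpha_j=\frac{4m\eta_j^2}{\lambda}.
\]
Then $\eta_m=SR/N$ and $m\le\lambda\le C(m+\ln(N/S))$. Moreover,
\begin{align}\label{eq:Aparams}
\theta_{j-1}\le\frac{\theta_j}4,\qquad\theta_m\le2\lambda R,\qquad
\alpha_j\theta_j=8m\eta_j\ge e^{-\lambda},\qquad
\frac{\eta_{j-1}}{\eta_j^2}=4^{1+j-m}R .
\end{align}

\emph{The predictor.} Let $u(t)=l_n(2)-l_n(1)$ for $t\in[n,n+1)$, and let $u(t)=0$ for $t\ge N+1$. Starting from $y(1)=0$, solve
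\[
\dot y_1=u-\alpha_1y_1,\qquad\dot y_j=\alpha_{j-1}y_{j-1}-\alpha_jy_j\quad(2\le j\le m).
\]
By induction $|\alpha_jy_j|\le1$, and so $|\dot y_j|\le2$. The system has distinct eigenvalues $-\alpha_j$. Diagonalizing it shows that $y(n)$ is a fixed linear function of $L_{n-1}^{\gamma_1},\ldots,L_{n-1}^{\gamma_m}$, where $\gamma_j=e^{-\alpha_j}$.

We use exponentially growing gates, in the spirit of \cite{KP}. Writing $v^\pm=\max\{\pm v,0\}$, let
\[
g_j(v)=\min\big\{1,\delta\big(e^{\eta_j(|v|-\theta_j/2)^+}-1\big)\big\},\qquad
\chi_j(v)=\int_0^v(1-g_j),\qquad h_j(v)=\int_0^{|v|}g_j .
\]
Thus $g_j(v)=0$ for $|v|\le\theta_j/2$, and $g_j(v)=1$ for $|v|\ge\theta_j$. Also $|\chi_j|\le\theta_j$, and the one-sided derivatives satisfy $|g_j'|\le\eta_j(g_j+\delta)$. Put
\[
v_1=y_1,\qquad v_{j+1}=y_{j+1}+\chi_j(v_j),\qquad\sigma_j=\operatorname{sgn}v_j .
\]
Then $|v_j-y_j|\le\theta_j/4$ and $|\dot v_j|\le2m$. Finally, let
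\[
f_{m+1}=0,\qquad f_j=g_j(v_j)\sigma_j+(1-g_j(v_j))f_{j+1},\qquad p_n(1)=\frac{1+f_1(n)}2 .
\]
Each $f_j$ is a Lipschitz function of time with values in $[-1,1]$. Statements about time derivatives below hold almost everywhere.

The rule is symmetric in the two experts, so it suffices to bound the regret against expert $1$. In round $n$ this regret is $(1-f_1(n))u(n)/2$. On rounds $n_0,\ldots,n_1$ it is therefore at most $E(n_1+1)/2$, where
\[
E(t)=\int_{n_0}^t\big((1-f_1)u+|\dot f_1|\big).
\]
We will show that, for $t\ge n_0$,
\begin{align}\label{eq:Agoal}
E(t)\le C\lambda^2R+40m\eta_m(t-n_0).
\end{align}
Summing over at most $S+1$ intervals then proves the theorem.

\emph{A potential for each level.} Let $\beta_J=-1$ for $J<m$, and $\beta_m=0$. Define
\[
X_J=\sum_{j\le J}\big(h_j(v_j)-y_j\big)+\beta_J\chi_J(v_J),\qquad Q_J=E+X_J .
\]
Since $v_j-\chi_j(v_j)=\sigma_jh_j(v_j)$,
\begin{align}\label{eq:AX}
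X_J=2\sum_{j\le J}h_j(v_j)\mathbf 1\{v_j<0\}+(\beta_J-1)\chi_J(v_J)
=2\sum_{j\le J}y_j^-+O(\theta_J).
\end{align}
In particular, $E\le Q_J+C\theta_m$, and for $J\ge2$,
\begin{align}\label{eq:Adiff}
Q_J-Q_{J-1}=2y_J^-+O(\theta_J).
\end{align}

Call level $J$ \emph{valid} at a given time if $J=m$, or $y_J\le-2\theta_J$, or $y_{J+1}\le-2\theta_{J+1}$. In the second case $g_J(v_J)=1$ near that time, and in the third case $f_{J+1}=-1$ near that time. So at a valid time we may replace $f_{J+1}$ by the constant $\beta_J$ without changing $f_1,\ldots,f_J$ nearby. Make this replacement. The chain rule gives $\partial X_J/\partial y_j=f_j-1$ for $j\le J$, and hence
\begin{align}\label{eq:Adrift}
(1-f_1)u+\dot X_J=-\sum_{j<J}\alpha_jy_j(f_j-f_{j+1})+\alpha_Jy_J(1-f_J).
\end{align}

Write $f_j-f_{j+1}=\sigma_jw_j$, where $w_j=g_j(v_j)(1-\sigma_jf_{j+1})\in[0,2]$. If $w_j>0$, then $\sigma_jy_j\ge\theta_j/4$. Therefore
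\[
\alpha_jy_j(f_j-f_{j+1})\ge2m\eta_jw_j .
\]
Differentiating the recursion for $f_j$ gives $|\dot f_j|\le2m\eta_j(w_j+2\delta)+|\dot f_{j+1}|$. Since $\delta\sum_{j\ge1}\eta_j\le\eta_m$, it follows that
\[
|\dot f_1|\le\sum_{j<J}2m\eta_jw_j+8m\eta_J .
\]
Also $y_J(1-f_J)\le4\theta_J-2y_J^-$, because $f_J=\operatorname{sgn}y_J$ when $|y_J|\ge2\theta_J$. Combining these three bounds with (\ref{eq:Adrift}), we obtain
\begin{align}\label{eq:Avalid}
\dot Q_J\le\alpha_J(5\theta_J-2y_J^-)\le40m\eta_J\qquad\text{when $J$ is valid.}
\end{align}

\emph{Removing the validity condition.} For all $J$ and all $n_0\le s\le t$,
\begin{align}\label{eq:Aall}
Q_J(t)-Q_J(s)\le40m\eta_J(t-s)+C\sum_{i=J+1}^m\theta_i .
\end{align}
We prove this by downward induction on $J$. The case $J=m$ follows from (\ref{eq:Avalid}). Let $J<m$. If $y_{J+1}<-2\theta_{J+1}$ throughout $[s,t]$, then (\ref{eq:Avalid}) applies again. Otherwise let $s'$ and $t'$ be the first and last times in $[s,t]$ at which $y_{J+1}\ge-2\theta_{J+1}$. Level $J$ is valid on $[s,s')$ and on $(t',t]$. At $s'$ and $t'$, (\ref{eq:Adiff}) gives $Q_J=Q_{J+1}+O(\theta_{J+1})$. Applying the induction hypothesis on $[s',t']$ proves (\ref{eq:Aall}). Its last term is $O(\theta_m)$.

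\emph{Passing from fast levels to slow levels.} Set $T_1=n_0$. By (\ref{eq:AX}) and (\ref{eq:Aparams}),
\[
Q_1(T_1)\le2/\alpha_1+C\theta_1\le C\lambda R .
\]
Given $T_{J-1}$, consider the window $W_J=[T_{J-1},T_{J-1}+\lambda/\alpha_J]$. By (\ref{eq:Aall}), $Q_{J-1}$ is bounded on $W_J$ by
\[
U_J=Q_{J-1}(T_{J-1})+10\lambda^2\eta_{J-1}/\eta_J^2+C\theta_m .
\]
We claim that there is a time $T_J\in W_J$ with $Q_J(T_J)\le U_J+C\theta_J$. If $y_J\ge-2\theta_J$ somewhere in $W_J$, take that time and use (\ref{eq:Adiff}). Otherwise $J$ is valid throughout $W_J$, and (\ref{eq:Avalid}) and (\ref{eq:Adiff}) give
\[
\dot Q_J\le\alpha_J(U_J+C\theta_J-Q_J).
\]
At the start of $W_J$ we have $Q_J\le U_J+C\theta_J+2/\alpha_J$. At its end we therefore have $Q_J\le U_J+C\theta_J+2e^{-\lambda}/\alpha_J$. The last term is at most $2\theta_J$ by (\ref{eq:Aparams}), which proves the claim.

Summing this recursion with (\ref{eq:Aparams}) shows that every $U_J$ and every $Q_J(T_J)$ is at most $C\lambda^2R+Cm\theta_m$, and hence is $O(\lambda^2R)$ from above. For $t\in[T_{J-1},T_J]$ we have $E(t)\le U_J+C\theta_m$. For $t\ge T_m$, (\ref{eq:Aall}) gives
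\[
E(t)\le Q_m(T_m)+40m\eta_m(t-T_m)+C\theta_m .
\]
This proves (\ref{eq:Agoal}).
\end{proof}

\end{document}
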